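\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage{enumerate}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\rph}{r_{\mathrm{ph}}}
\newcommand{\rmb}{r_{\mathrm{mb}}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{Thm}{Theorem}[section]

\begin{document}
\begin{abstract}
We determine the infimum of the fuel that a test rocket needs in order to change its speed at infinity by flying past a subextreme Kerr black hole, over all trajectories of any duration and acceleration. It is approached by spiralling slowly through the unstable circular orbits. The same method gives, for every spin $1/\sqrt{2}<a/M<1$, the exact supremum of the efficiency of the Penrose process for a neutral test body that arrives from infinity with any speed and undergoes finitely many decays, without collisions. This supremum is strictly smaller than the classical value computed at the horizon.
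\end{abstract}
%
%
\title[The rocket problem in the Kerr spacetime]{The rocket problem in the Kerr spacetime and the efficiency of the Penrose process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
%
%
\section{Introduction}
Lawden's theory of optimal rocket trajectories \cite{Lawden63} was carried over to general relativity by Henriques and Nat\'ario \cite{HN12}. It provides necessary conditions, which have been applied to transfers between circular Schwarzschild orbits \cite{HN12} and to escape from such orbits \cite{Natario12}, but which do not decide whether a manoeuvre is the best of all. Here we give a global solution of a basic problem near a rotating black hole: a rocket arrives from infinity with one speed and must leave with another. Firing deep in the gravitational field saves fuel (the Oberth effect, see \cite{PZ23}), and inside the ergoregion the exhaust can even carry negative energy; but a rocket that goes too deep must pay to avoid capture. We find the exact balance for every spin $0\leq a<1$, among all trajectories, equatorial or not (Theorem~\ref{flyby}). As a consequence we obtain the exhaust speed above which a rocket can leave with more energy than it brought (Theorem~\ref{exhaust}), a question studied numerically for particular steering laws in \cite{Le26}.

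Our main application is to the Penrose process \cite{Penrose69, PF71}. The energy gained in the decay of a body coming from infinity, as a fraction of the incident energy, is at most
\begin{equation}\label{classical}
\eta_H=\frac12\left(\sqrt{\frac{2}{r_+}}-1\right),
\end{equation}
where $r_+$ is the horizon radius \cite{Wald74, KP75, Chandrasekhar83}. This value is usually quoted as the maximum efficiency, although it ignores the need for the fragment to escape (see \cite{Zaslavskii23}, and the numerical optimization of single decays in \cite{Buffoli26}). Indeed, it was recently proved that particles supplied from infinity can yield a net gain if and only if $a>1/\sqrt2$, even when collisions are allowed \cite{Threshold}. We determine how much can be gained by decays above this threshold. For $1/\sqrt2<a<1$, the supremum of the efficiency over all incident speeds and all finite sequences of decays is
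\begin{equation}\label{main}
\eta_{\max}=\frac12\left(1+\sqrt{\frac{2}{r_0}}\right)\exp\left[\int_{\rph}^{r_0}\left(1-\frac{\sqrt r}{a+\sqrt\Delta}\right)\frac{dr}{\sqrt{r\Delta}}\right]-1
\end{equation}
(Theorem~\ref{Penrose}). Here $\Delta=r^2-2r+a^2$ and $r_0=\min\{2,\rmb\}$, while $\rph$ and $\rmb$ are the radii of the prograde photon orbit and marginally bound orbit. For $a=0.9$ this gives $5.5\%$, against $9.0\%$ from \eqref{classical}.

Both results come from a function of the momentum that cannot increase in free fall, grows at a limited rate under thrust, and is superadditive where needed. Such verification functions are a classical tool of control theory \cite{Krotov96}, and an extension of the energy that is linear in the momentum is used in \cite{Threshold}. Ours is nonlinear, and is assembled from expressions of the kind that occur in Wald's inequality \cite{Wald74}. Section~\ref{section1} lists the properties required, and Section~\ref{section2} introduces the building blocks. Section~\ref{section3} recalls the Kerr geodesics and constructs the part of the function that depends only on the energy and the mass. Section~\ref{section4} adds a penalty for falling inwards, and Section~\ref{section5} proves that the penalized function is monotone along ingoing geodesics. The rocket problem is solved in Section~\ref{section6}, and the Penrose process is treated in Section~\ref{section7}.

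Signs and units follow \cite{MTW73}, and the mass of the black hole is set equal to $1$. All bodies are neutral test particles on a fixed background.
%
%
\section{Rockets and Cascades}\label{section1}
A {\bf trajectory} in a time-oriented spacetime with metric $g$ is a continuous, piecewise smooth, future-directed timelike curve, parameterized by proper time $\tau$ on a compact interval. Its four-velocity $U$ may have finitely many jumps (instantaneous accelerations). The four-velocities at a point form a hyperbolic space, whose distance is given by $\cosh\dist(U,U')=-g(U,U')$. The {\bf cost} of the trajectory is
\[
I:=\int|\nabla_UU|\,d\tau+\sum_{\text{jumps}}\dist(U_-,U_+),
\]
and a rocket with exhaust speed $0<v\leq1$ that follows it has initial and final rest masses related by \cite{HN12}
\begin{equation}\label{rocket}
m_1=m_0\,e^{-I/v}.
\end{equation}

Every trajectory can be approximated by broken geodesics with the same initial data, in such a way that the final point, the final four-velocity and the cost all converge. To see this, note that on a smooth piece $U$ solves an ordinary differential equation on the unit tangent bundle. Its right-hand side is the sum of the geodesic spray and the acceleration, which we extend to a smooth time-dependent vertical vector field. Following these two fields alternately for a time $h$ is a consistent one-step scheme, and so converges as $h\to0$. Each vertical step is a jump of size $h|\nabla_UU|+o(h)$, so the costs converge as well.

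By a {\bf momentum} we mean a future-directed causal vector $p$; its mass $m\geq0$ is given by $m^2=-g(p,p)$. A {\bf cascade} is a finite tree of geodesic segments issuing from a single massive body, at each vertex of which one particle decays into finitely many others, with conservation of momentum. Every broken geodesic is part of a cascade: if $\chi=\dist(U_-,U_+)>0$, then $U_--e^{-\chi}U_+$ is null and future-directed, so the jump can be made by emitting one photon. The final mass is then $m_0e^{-I}$.

We shall look for functions $W\geq0$ of the momentum, homogeneous of degree $1$, with some of the following properties:
\begin{enumerate}
\item[(W1)] $W$ is nonincreasing along future-directed geodesics;
\item[(W2)] $W(U')\leq e^{\dist(U,U')}\,W(U)$ for four-velocities at the same point;
\item[(W3)] $W(p+p')\geq W(p)+W(p')$ for momenta at the same point.
\end{enumerate}
Properties (W2) and (W3) are preserved under positive multiples and infima, and (W2) is also preserved under maxima. Induction on the number of vertices gives the following statement.

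\begin{Thm}\label{verification}
Let $W$ be as above.
\begin{enumerate}[(a)]
\item If (W1) holds for timelike geodesics and (W2) holds, then the initial and final four-velocities of any broken geodesic satisfy $W(U_1)\leq e^I\,W(U_0)$.
\item If (W1) and (W3) hold, then the sum of $W$ over any set of final fragments of a cascade is at most the initial value of $W$.
\end{enumerate}
\end{Thm}
%
%
\section{Wald Functions}\label{section2}
Fix a point, a vector $Y$ at that point, and a number $c\geq g(Y,Y)$. If $c<0$, then $Y$ is timelike, and we require it to be future-directed. We call
\[
V(p):=y+\sqrt{y^2+c\,m^2},\qquad y:=-g(Y,p),
\]
the {\bf Wald function} of $(Y,c)$.\footnote{If $Y$ is a Killing field defining the energy and $c=g(Y,Y)$, then $V/2$ is the largest energy of a photon produced in a decay into two photons \cite{Wald74}.} For a four-velocity $U$, the number $y^2+g(Y,Y)$ is the squared length of the projection of $Y$ orthogonal to $U$. It follows that $V$ is real and nonnegative.

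To prove non-strict inequalities for $V$ we may increase $c$ slightly and pass to the limit, so assume that $c>g(Y,Y)$ and $c\neq0$. Along a unit speed curve in the space of four-velocities we have $\dot y^2\leq y^2+g(Y,Y)$, and therefore
\[
\left|\frac{\dot V}{V}\right|=\frac{|\dot y|}{\sqrt{y^2+c}}\leq1.
\]
This is (W2). Suppose now that $c>0$. The quadratic form $c\,m^2+sy^2$ has determinant proportional to $1-s\,g(Y,Y)/c$, which does not vanish for $0\leq s\leq1$. Hence $c\,m^2+y^2$ has the same signature as $m^2$. It is positive on the open future cone, which is connected and so lies in one of the two cones of this form. By the reverse triangle inequality, its square root is superadditive there. We have shown the following.

\begin{Thm}\label{Wald}
Every Wald function satisfies (W2). If $c\geq0$, then it also satisfies (W3).
\end{Thm}
%
%
\section{Kerr Solution}\label{section3}
The exterior of a Kerr black hole of spin $0\leq a<1$ is the region $r>r_+:=1+\sqrt{1-a^2}$, with metric
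\[
ds^2=-dt^2+\frac{\Sigma}{\Delta}dr^2+\Sigma\,d\theta^2+(r^2+a^2)\sin^2\theta\,d\varphi^2+\frac{2r}{\Sigma}\left(dt-a\sin^2\theta\,d\varphi\right)^2,
\]
where $\Sigma=r^2+a^2\cos^2\theta$. All our curves lie in this region, on which $t$ is a time function. We write
\[
D:=\sqrt\Delta,\qquad\psi(r):=\frac2r-1=\frac{a^2-\Delta}{r^2},
\]
so that $g_{tt}=2r/\Sigma-1\leq\psi(r)$, with equality on the equatorial plane. Note that
\begin{equation}\label{Dbounds}
D\leq r-1,\qquad a+D\leq r.
\end{equation}

Geodesics conserve $m$, the energy $E:=-p_t$, the angular momentum $L:=p_\varphi$ and Carter's constant \cite{Carter68}
\[
Q:=p_\theta^2+\cos^2\theta\left(a^2(m^2-E^2)+\frac{L^2}{\sin^2\theta}\right).
\]
Setting $\ell:=L-aE$ and $P:=r^2E-a\ell$, the radial motion obeys
\begin{equation}\label{radial}
(\Sigma p^r)^2=R(r):=P^2-\Delta\left(m^2r^2+\ell^2+Q\right).
\end{equation}
We always have $P>0$, because $(r^2+a^2)\partial_t+a\partial_\varphi$ is timelike and future-directed. If $Q<0$, then the inequality $Q\geq\cos^2\theta\,(L^2+a^2m^2-a^2E^2)$ shows that $L^2+a^2m^2<a^2E^2$, and $P>0$ forces $E>0$. Thus
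\begin{equation}\label{vortical}
Q<0\quad\Rightarrow\quad m<E,\quad-2aE<\ell<0,\quad|Q|\leq a^2E^2-L^2=|\ell|\,(\ell+2aE).
\end{equation}

We need the following facts about prograde circular equatorial orbits \cite{BPT72}. The function
\[
n^2:=r^2-3r+2a\sqrt r=D^2-(\sqrt r-a)^2
\]
is negative for $r_+<r<\rph$ and positive for $r>\rph$. Timelike circular orbits exist for $r>\rph$, and their energy per unit mass is
\[
\gamma_c(r)=\frac{r^2-2r+a\sqrt r}{r\,n}.
\]
On the interval $(\rph,\rmb]$, where $\rmb=(1+\sqrt{1-a})^2$, these orbits are unstable, and $\gamma_c$ decreases from $+\infty$ to $1$ with nonzero derivative. We denote the inverse function by $r_c(\gamma)$. For $r_+<r\leq\rmb$ we have $a\leq\sqrt r\,(2-\sqrt r)$, hence $a^2\leq r(4-r)$, and so
\begin{equation}\label{four}
r\leq4,\qquad\Sigma\leq4r\qquad(r_+<r\leq\rmb).
\end{equation}

Define a positive function $N$ on $(r_+,+\infty)$ by
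\begin{equation}\label{N}
\frac{N'}{N}=\frac{a+D-\sqrt r}{\sqrt r\,D\,(a+D)},\qquad N(\rph)=\frac12.
\end{equation}
Since $N'$ has the sign of $n^2$, we have $N\geq\frac12$. For each $\rho>r_+$, the function
\[
V_\rho:=N(\rho)\left(E+\sqrt{E^2+\psi(\rho)\,m^2}\right)
\]
is conserved along geodesics, and in the region $r\geq\rho$ it is a multiple of the Wald function of $(\partial_t,\psi(\rho))$.

Let us minimize over $\rho$, taking $m=1$ and $E=\gamma\geq1$. With $w=\sqrt{\gamma^2+\psi(\rho)}$ we have
\begin{equation}\label{dV}
\frac{\partial}{\partial\rho}\log V_\rho=\frac{N'(\rho)}{N(\rho)}-\frac1{\rho^2\,w\,(\gamma+w)}.
\end{equation}
This is negative for $\rho\leq\rph$, and it is strictly increasing in $\gamma$. For $\rho=r>\rph$ and $\gamma=\gamma_c(r)$ one finds
\begin{equation}\label{wc}
w=\frac{D}{\sqrt r\,n},\qquad\gamma+w=\frac{(a+D)(D+\sqrt r-a)}{r\,n},
\end{equation}
so that \eqref{dV} vanishes; this is the reason for the choice \eqref{N}. Consequently, \eqref{dV} has the sign of $\rho-r_c(\gamma)$ on $(r_+,\rmb]$. When differentiating the minimum with respect to $\gamma$ we may hold $\rho$ fixed, and we arrive at the next statement.

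\begin{Thm}\label{envelope}
For $m=1$ and $E=\gamma\geq1$, the function $\rho\mapsto V_\rho$ decreases strictly on $(r_+,r_c(\gamma)]$ and increases on $[r_c(\gamma),\rmb]$. If $e^{\Phi(\gamma)}$ denotes its minimum value, then
\begin{equation}\label{Phi}
\Phi'(\gamma)=\left(\gamma^2-1+\frac2{r_c(\gamma)}\right)^{-\frac12},\qquad\lim_{\gamma\to+\infty}\frac{e^{\Phi(\gamma)}}{\gamma}=1.
\end{equation}
\end{Thm}
%
%
\section{Ingoing Momenta}\label{section4}
At radius $r$ we may only use the functions $V_\rho$ with $\rho\leq r$. Their infimum cannot increase along outgoing geodesics, but it can along ingoing ones. We therefore need a smaller function for ingoing momenta. In this section and the next we assume that $r_+<r\leq\rmb$, and that $p$ is timelike if $r\geq2$.

Introduce the functions of $r$
\begin{equation}\label{coefficients}
\beta:=\frac{a+D}{\sqrt r+a+D},\qquad k:=\frac{(\sqrt r+a)^2-\Delta}{r^2},\qquad\kappa:=\beta^2k,\qquad\delta:=\frac{2\beta D}{r^{3/2}}.
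\end{equation}
They satisfy $\kappa=\psi+\delta$ and $0<\delta\leq2(r-1)r^{-3/2}<1$. We measure the radial momentum by
\[
u:=\frac{\Sigma\,p^r}{rD}=g(X,p),\qquad X:=\frac Dr\,\partial_r,\qquad\nu:=g(X,X)=\frac{\Sigma}{r^2}\geq1,
\]
and from now on we set
\[
w:=\sqrt{E^2+\psi\,(m^2+u^2)}.
\]
This is obviously real if $r\leq2$. If $r>2$, then $E^2\geq-g_{tt}\,(m^2+u^2/\nu)$, and it suffices to check that $-g_{tt}\geq-\nu\psi$. Now
\[
\nu\psi-g_{tt}=\frac{\nu-1}{\nu}\bigl(1+\psi\,(\nu+1)\bigr),
\]
and \eqref{four} gives $1+\psi\,(\nu+1)\geq(8-2r)/r^2\geq0$.

Let $A:=E+w$ and $B:=(w-E)/\psi$, with $B:=(m^2+u^2)/A$ at $r=2$. These numbers are nonnegative, and
\begin{equation}\label{AB}
A-\psi B=2E,\qquad A+\psi B=2w,\qquad AB=m^2+u^2.
\end{equation}
Finally, define
\begin{equation}\label{Z}
q:=\frac{A-\kappa B}{2},\qquad S:=\sqrt{q^2+\kappa m^2},\qquad Z:=q+S.
\end{equation}
Assume for the moment that $m>0$. Since $4S^2=(A+\kappa B)^2-4\kappa u^2$ and $A+\kappa B=2w+\delta B>0$, the numbers $S$, $Z$ and $Z+\kappa B$ are positive, whatever the sign of $\kappa$. From $Z^2=(A-\kappa B)Z+\kappa m^2$ and \eqref{AB} we get
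\begin{equation}\label{identities}
(BZ-m^2)(Z+\kappa B)=u^2Z,\qquad(A-Z)(Z+\kappa B)=\kappa u^2.
\end{equation}

We now represent $Z$ as a minimum of multiples of Wald functions. For $\lambda$ in the set $\Lambda:=\{\lambda\in\bbR:1+\psi\lambda^2>0\}$, let
\begin{align*}
Y_\lambda&:=(1+\kappa\lambda^2)\,\partial_t-\delta\lambda X,\\
c_\lambda&:=(1+\psi\lambda^2)(\psi+\kappa^2\lambda^2)=\psi\,(1+\kappa\lambda^2)^2+\delta^2\lambda^2.
\end{align*}
Then
\begin{equation}\label{admissible}
c_\lambda-g(Y_\lambda,Y_\lambda)=(\nu-1)\left[\frac{2r}{\Sigma}(1+\kappa\lambda^2)^2-\delta^2\lambda^2\right].
\end{equation}
By \eqref{four}, this is nonnegative provided that $(1+\kappa\lambda^2)^2\geq2\delta^2\lambda^2$. If $\delta\leq2\kappa$, then
\[
(1+\kappa\lambda^2)^2\geq4\kappa\lambda^2\geq2\delta\lambda^2\geq2\delta^2\lambda^2.
\]
Otherwise $f:=-\psi$ satisfies $\delta<2f\leq1$, and
\[
1+\kappa\lambda^2=(1-f\lambda^2)+\delta\lambda^2\geq\frac{\delta}{2f}\,(1+f\lambda^2)\geq\frac{\delta|\lambda|}{\sqrt f}\geq\sqrt2\,\delta|\lambda|.
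\]
So \eqref{admissible} is nonnegative in both cases. Moreover, $dt(Y_\lambda)>0$, so $Y_\lambda$ is future-directed whenever it is timelike. Let $Z_\lambda$ be the Wald function of $(Y_\lambda,c_\lambda)$ divided by $1+\psi\lambda^2$; in particular, $N(r)Z_0=V_r$. Then $Z_\lambda$ is the larger root of
\begin{align*}
\Pi_\lambda(z)&:=(1+\psi\lambda^2)z^2-2\left[(1+\kappa\lambda^2)E+\delta\lambda u\right]z-(\psi+\kappa^2\lambda^2)m^2\\
&\phantom{:}=(1+\kappa\lambda^2)\,\Pi_0(z)-\delta\left[2\lambda uz+\lambda^2(z^2+\kappa m^2)\right].
\end{align*}
We have $\Pi_0(Z)=-\delta\,(BZ-m^2)$, and so \eqref{identities} yields
\[
\Pi_\lambda(Z)=-\delta Z\,(Z+\kappa B)\,(\lambda-\lambda_*)^2,\qquad\lambda_*:=-\frac{u}{Z+\kappa B}.
\]
Hence $Z\leq Z_\lambda$ for all $\lambda\in\Lambda$. Using \eqref{AB} and \eqref{identities} once more,
\[
1+\psi\lambda_*^2=\frac{2wZ+\delta m^2}{Z\,(Z+\kappa B)}>0,\qquad\psi+\kappa^2\lambda_*^2=\frac{2\kappa w-\delta Z}{Z+\kappa B},
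\]
and therefore, since $Z^2+\kappa m^2=2SZ$,
\[
Z\,\Pi'_{\lambda_*}(Z)=(1+\psi\lambda_*^2)Z^2+(\psi+\kappa^2\lambda_*^2)m^2=\frac{4wSZ}{Z+\kappa B}\geq0.
\]
Thus $\lambda_*\in\Lambda$ and $Z=Z_{\lambda_*}$. In particular, $Z=Z_0$ when $u=0$.

If $u\leq0$, then $\lambda_*\geq0$. If $u\geq0$ and $\lambda\geq0$, then $\Pi_\lambda(Z_0)\leq0$, because
\[
Z_0^2+\kappa m^2\geq Z_0^2+\psi m^2=2Z_0\sqrt{E^2+\psi m^2}\geq0,
\]
and so $Z_\lambda\geq Z_0$. The minimum of $Z_\lambda$ over the nonnegative $\lambda\in\Lambda$ is therefore $Z$ for $u\leq0$ and $Z_0$ for $u\geq0$. For $r<2$ all the $c_\lambda$ are positive, and $Z$ is continuous up to the null momenta. Theorem~\ref{Wald} now gives the following.

\begin{Thm}\label{ingoing}
We have $Z\leq Z_0$. The function $Z^-$, equal to $Z$ for $u\leq0$ and to $Z_0$ for $u\geq0$, satisfies (W2) at all points with $r_+<r\leq\rmb$, and (W3) at those among them with $r<2$.
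\end{Thm}
%
%
\section{Equatorial Comparison}\label{section5}
To follow $Z$ along a geodesic, we compare $p$ with an equatorial momentum having the same $m$, $E$ and $u$. Suppose that $m^2+u^2>0$, and set
\[
b:=\frac{a+D}{r},\qquad\tl:=\frac r2\left(\frac Ab-bB\right),\qquad\tP:=\frac{rD}2\left(\frac Ab+bB\right).
\]
Since $\psi=b\,(a-D)/r$, equations \eqref{AB} give
\begin{equation}\label{companion}
\tP=r^2E-a\tl=D\sqrt{\tl^2+r^2(m^2+u^2)},\qquad a\tP+\Delta\tl=r^2Dw.
\end{equation}
The function $h(x):=ax+D\sqrt{x^2+r^2(m^2+u^2)}$ is strictly convex, and \eqref{companion} says that $h(\tl)=r^2E$ and $h'(\tl)\geq0$. So $\tl$ is the largest $x$ for which $h(x)\leq r^2E$. On the other hand, \eqref{radial} reads
\begin{equation}\label{compare}
\frac{P^2}{\Delta}-\ell^2-Q=r^2(m^2+u^2)=\frac{\tP^2}{\Delta}-\tl^2.
\end{equation}
If $Q\geq0$, this gives $h(\ell)\leq a\ell+P=r^2E$, that is, $\ell\leq\tl$. Therefore
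\begin{equation}\label{exception}
\ell>\tl\quad\Rightarrow\quad Q<0.
\end{equation}

From the definitions, $q=\beta\,(E+r^{-3/2}\,\tl)$, so $Z$ is the value at $x=\tl$ of
\begin{equation}\label{Zx}
Z[x]:=\beta\left(y+\sqrt{y^2+k\,m^2}\right),\qquad y:=E+r^{-3/2}x.
\end{equation}
For $x=\ell$ we have $y=-g(K,p)$, where\footnote{When it is timelike, $K$ is tangent to the {\em retrograde} circular orbit of radius $r$. For $a=0$, this is one of the two Killing directions for which the norm of the primer found in \cite{HN12} is stationary in $r$.}
\[
K:=\left(1-ar^{-3/2}\right)\partial_t-r^{-3/2}\,\partial_\varphi.
\]
One reads off from the metric that $g(K,K)$ is increasing in $\sin^2\theta$ and equals $k$ on the equatorial plane. Since $dt(K)>0$, we see that $Z[\ell]$ is $\beta$ times the Wald function of $(K,k)$. We use it to handle the exceptional case \eqref{exception} for $r\geq2$, by defining
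\[
Z^\sharp:=\begin{cases}Z^-&\text{if }r<2,\\ \max\{Z^-,Z[\ell]\}&\text{if }r\geq2.\end{cases}
\]

Let $r\geq2$. If $\ell\leq\tl$, then $Z[\ell]\leq Z\leq Z_0$, as \eqref{Zx} increases with $x$. If $\ell>\tl$, then $\ell<0$ and $m<E$ by \eqref{vortical}. Decrease $|u|$ to zero, keeping $r$, $m$ and $E$ fixed. Then $w$ remains real and $\tl$ varies continuously. Its final value is nonnegative, since for $u=0$ we have $h(0)=rDm<r^2E$. So $\ell$ is itself the value of $\tl$ for some smaller $|u|$, and the algebra of Section~\ref{section4} again gives $Z[\ell]\leq Z_0$. It follows that $Z^\sharp\leq Z_0$ everywhere, with equality for $u\geq0$, and that for $u\leq0$
\begin{equation}\label{x}
Z^\sharp=Z[x],\qquad x:=\begin{cases}\tl&\text{if }r<2,\\ \max\{\ell,\tl\}&\text{if }r\geq2.\end{cases}
\end{equation}

Now consider a geodesic arc on which $u<0$. Since $r^2\Delta u^2=R(r)$, the quantities above are algebraic functions of $r$ along the arc, and so are smooth except at finitely many points. We want to show that $NZ^\sharp$ is a nondecreasing function of $r$. It is continuous, apart from a possible upward jump at $r=2$, so it suffices to compute its derivative where it is smooth and positive. At such points $S>0$ and \eqref{identities} holds, even if $m=0$.

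We have
\[
\frac{\beta'}{\beta}=\frac{2r(r-1)-D(a+D)}{2\sqrt r\,D\,(a+D)(\sqrt r+a+D)}
\]
and $(a+D)^2-r=2D(a+D)-r(r-1)$, so \eqref{N} is equivalent to
\[
\frac{(N\beta)'}{N\beta}=\frac{3}{2\sqrt r\,(\sqrt r+a+D)}.
\]
The function $z:=Z[x]/\beta$ satisfies $z^2-2yz-km^2=0$, and $k'=-3(\sqrt r+a)r^{-5/2}$. Differentiating,
\[
(z-y)\frac{(N\beta z)'}{N\beta}=\frac{x'z}{r^{3/2}}+\frac{3}{2r^{5/2}}\left[\frac{r^2(yz+km^2)}{\sqrt r+a+D}-xz-(\sqrt r+a)m^2\right].
\]
For $x=\tl$ we have $r^2y-(\sqrt r+a+D)x=\tP-D\tl=D(a+D)B$, and the expression in square brackets reduces to $D\,(BZ-m^2)$. By \eqref{identities},
\begin{equation}\label{key}
\frac{(NZ^\sharp)'}{NZ^\sharp}=\frac{\beta}{r^{3/2}S}\,(x'+\Theta),\qquad\Theta:=\frac{3\beta D\,u^2}{2r\,(Z+\kappa B)}\geq0.
\end{equation}
The same formula holds when $r\geq2$ and $x=\ell>\tl$, with $S$ and $\Theta$ computed from the smaller value of $|u|$ found above.

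It remains to control $x'$. Differentiating \eqref{compare}, and using \eqref{companion} and $P-\tP=a(\tl-\ell)$, we obtain
\begin{equation}\label{ellprime}
r^2D^3w\,\tl'=a\,(\tl-\ell)\left[(r-1)(P+\tP)-2r\Delta E\right].
\end{equation}
From \eqref{companion} we have $r^2E\leq(a+D)\tP/D$, and hence $r\Delta E\leq(r-1)\tP$ by \eqref{Dbounds}. If $a>0$ and $\tl>\ell$, then $P>\tP$, so the right-hand side of \eqref{ellprime} is positive and $\tl'>0$. If $a=0$, then $\tl$ is constant by \eqref{compare}. This proves that $x'\geq0$ for $r\geq2$. For $r<2$ we have $w>0$, and \eqref{ellprime} gives $x'\geq0$ whenever $\tl\geq\ell$.

The only case left is $r<2$ and $\tl<\ell$, where $x'$ can be negative. We show that $\Theta$ compensates. Here $\psi>0$, and \eqref{vortical} applies. From \eqref{compare},
\[
|Q|=\frac{r^2}{\Delta}\,(\ell-\tl)\left[2aE-\psi\,(\ell+\tl)\right]\geq\frac{2ar^2E}{\Delta}\,(\ell-\tl).
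\]
The bounds $|Q|\leq a^2E^2$ and $|Q|\leq2aE\,(\ell+2aE)$ then give, respectively,
\[
\ell-\tl\leq\frac{aE\Delta}{2r^2}\qquad\text{and}\qquad|\tl|\leq2aE.
\]
Moreover, $Dw=aE-\psi\tl\geq aE$ by \eqref{companion}, and $P<\tP$. Inserting these estimates in \eqref{ellprime},
\begin{equation}\label{loss}
-\tl'\leq\frac{a\,(r-1)\tP}{r^4}\leq\frac{\tP}{4r^2}.
\end{equation}
To bound $\Theta$ from below, note that
\[
\tP^2=\bigl(r^2E+a|\tl|\bigr)^2\geq r^2\bigl(r^2m^2+\tl^2\bigr),
\]
so that, by \eqref{companion} and $D\leq r-1\leq r/2$,
\[
r^2\Delta u^2\geq\left(1-\frac{\Delta}{r^2}\right)\tP^2\geq\frac34\,\tP^2.
\]
We have $0<\kappa\leq b^2$ by \eqref{coefficients}, and $Z\leq A$ by \eqref{identities}. Hence $Z+\kappa B\leq A+b^2B=2b\tP/(rD)$. Since $\beta/b=r/(\sqrt r+a+D)\geq\frac12$, we conclude that
\[
\Theta\geq\frac{3\Delta u^2}{8\tP}\geq\frac{9\tP}{32r^2},
\]
which exceeds \eqref{loss}. So \eqref{key} is nonnegative in every case. Together with Theorem~\ref{ingoing}, this proves the following.

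\begin{Thm}\label{monotone}
In the region $r_+<r\leq\rmb$, the function $NZ^\sharp$ (defined on timelike momenta, and also on null momenta where $r<2$) has these properties:
\begin{enumerate}[(a)]
\item $NZ^\sharp\leq V_r$, with equality if $p^r\geq0$;
\item it satisfies (W2), and also (W3) where $r<2$;
\item it is nonincreasing towards the future along geodesic arcs with $p^r<0$.
\end{enumerate}
\end{Thm}
%
%
\section{Optimal Flybys}\label{section6}
We can now assemble the verification function. Given $r_0\in(r_+,\rmb]$, let
\begin{equation}\label{W}
W:=\begin{cases}\displaystyle\inf_{r_+<\rho<r_0}V_\rho&\text{if }r\geq r_0,\\[3mm] \displaystyle\min\Bigl\{\inf_{r_+<\rho<r}V_\rho,\ NZ^\sharp\Bigr\}&\text{if }r<r_0.\end{cases}
\end{equation}
By Theorems~\ref{Wald} and \ref{monotone}, $W$ satisfies (W2). If $r_0\leq2$, then it is defined on all momenta and satisfies (W3).

To check (W1), note that $r$ is analytic along a geodesic. A compact segment therefore either has constant $r$ or splits into finitely many arcs in whose interior $p^r\neq0$. Where $p^r\geq0$, Theorem~\ref{monotone}(a) shows that $W$ is the infimum of the conserved quantities $V_\rho$ over a growing set, so it cannot increase. On an ingoing arc, take two radii $r'<r''$; we may assume that $r'<r_0$. We claim that each function competing in $W(r'')$ is at least $W(r')$. For $V_\rho$ with $\rho\leq r'$ this is clear, and for $NZ^\sharp$ it is Theorem~\ref{monotone}(c). For $r'<\rho<\min\{r'',r_0\}$, evaluating $V_\rho$ at the point of the arc with radius $\rho$ gives
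\[
V_\rho\geq(NZ^\sharp)(\rho)\geq(NZ^\sharp)(r')\geq W(r').
\]
Thus $W(r')\leq W(r'')$, and we have the function we were looking for.

\begin{Thm}\label{calibration}
The function \eqref{W} satisfies (W2), and (W1) for timelike geodesics. If $r_0\leq2$, then it also satisfies (W3), and (W1) for null geodesics.
\end{Thm}

A {\bf flyby} from $\gamma_0\geq1$ to $\gamma_1\geq1$ is a trajectory that starts on a geodesic coming from $r=\infty$ with $E/m=\gamma_0$ and ends on a geodesic going to $r=\infty$ with $E/m=\gamma_1$. Thus $\gamma_0$ and $\gamma_1$ are the Lorentz factors at infinity; the directions and the duration are free. At no cost we may extend a flyby so that both endpoints lie in $r>\rmb$.

Take $r_0=\rmb$. By Theorem~\ref{envelope}, we have $W=e^{\Phi(\gamma)}$ for four-velocities with energy $\gamma\geq1$ in this region. If $\gamma_1>\gamma_0$, then Theorem~\ref{verification}(a) and the approximation by broken geodesics give
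\begin{equation}\label{lower}
I\geq\Phi(\gamma_1)-\Phi(\gamma_0).
\end{equation}
The case $\gamma_1<\gamma_0$ reduces to this one by applying the isometry $(t,\varphi)\mapsto(-t,-\varphi)$ and reversing the parameter.

We now show that \eqref{lower} is sharp. We work in the equatorial plane, which is totally geodesic and where $X$ is a unit vector. Let $U_c$ be the field of four-velocities of the prograde circular orbits. Choose a smooth nonincreasing function $\sigma:[0,1]\to(\rph,+\infty)$, constant near the endpoints, and consider for small $\varepsilon>0$ the {\bf spiral}
\[
r(\tau)=\sigma(\varepsilon\tau),\qquad U=\sqrt{1+u^2}\,U_c+uX,\qquad u=\frac{r\dot r}{D}\qquad(0\leq\tau\leq1/\varepsilon).
\]
Since $u=O(\varepsilon)$, $\dot u=O(\varepsilon^2)$ and $\nabla_{U_c}U_c=0$, we have
\[
\nabla_UU=u\left(\nabla_XU_c+\nabla_{U_c}X\right)+O(\varepsilon^2).
\]
The fields $U_c$ and $X$ are orthonormal and geodesic, so the vector in parentheses is orthogonal to both. It is therefore parallel to the projection of $\partial_t$ orthogonal to $U_c$, whose length is $\sqrt{\gamma_c^2+\psi}$. The energy $E=\sqrt{1+u^2}\,\gamma_c(r)$ satisfies $\dot E=-g(\nabla_UU,\partial_t)$, and hence
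\[
|\nabla_UU|=\frac{|\dot\gamma_c|}{\sqrt{\gamma_c^2+\psi}}+O(\varepsilon^2).
\]
As $\varepsilon\to0$, the cost of the spiral tends to $\int|d\gamma_c|/\sqrt{\gamma_c^2+\psi}$. By \eqref{Phi}, this equals $\Phi(\gamma_1)-\Phi(\gamma_0)$ if $\sigma$ runs from $r_c(\gamma_0)$ to $r_c(\gamma_1)$.

It remains to connect the spiral to infinity. For the constants of motion of the circular orbit with $m=1$ and $E=\gamma\geq1$, the polynomial \eqref{radial} has a double root at $r_c=r_c(\gamma)$, and factors as
\[
R(r)=r\,(r-r_c)^2\left((\gamma^2-1)\,r+\frac{2\ell^2}{r_c^2}\right).
\]
It is positive for $r>r_c$. So there is a geodesic that comes from infinity and approaches the circular orbit asymptotically, and another that does the reverse. Follow the ingoing one for $\gamma_0$ down to a radius slightly larger than $r_c(\gamma_0)$, where a small jump changes the four-velocity to $U_c$. Then spiral down to a radius slightly larger than $r_c(\gamma_1)$, and make a small jump to the outgoing geodesic for $\gamma_1$. The total cost is as close as we like to \eqref{lower}, and the rocket problem is solved.

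\begin{Thm}\label{flyby}
Let $0\leq a<1$ and $\gamma_0,\gamma_1\geq1$. The infimum of the cost over all flybys from $\gamma_0$ to $\gamma_1$, equatorial or not and with no bound on the acceleration or the duration, is
\[
|\Phi(\gamma_1)-\Phi(\gamma_0)|=\left|\int_{\gamma_0}^{\gamma_1}\left(\gamma^2-1+\frac{2}{r_c(\gamma)}\right)^{-\frac12}d\gamma\,\right|.
\]
It is approached by slow spirals through the unstable prograde circular orbits.
\end{Thm}

For instance, by \eqref{rocket} and \eqref{Phi}, the fraction of its initial energy that a photon rocket can retain while accelerating from $\gamma_0$ to $\gamma_1\to+\infty$ tends to
\[
\Gamma(\gamma_0):=\frac{e^{\Phi(\gamma_0)}}{\gamma_0}.
\]
For a rocket initially at rest this fraction is $1/2$ in flat spacetime, whereas a Schwarzschild black hole raises it to $\Gamma(1)\simeq0.886$.

For a general exhaust speed $v$ and $\gamma_1>\gamma_0$, the supremum of the ratio between the rocket's final and initial energies is
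\[
\exp\int_{\gamma_0}^{\gamma_1}\left(1-\frac{\gamma\,\Phi'(\gamma)}{v}\right)\frac{d\gamma}{\gamma},
\]
and there is clearly no gain if $\gamma_1\leq\gamma_0$. A gain is thus possible exactly when $v>\gamma\,\Phi'(\gamma)$ for some $\gamma\geq1$. By \eqref{wc}, this can be stated as follows.

\begin{Thm}\label{exhaust}
Let $0\leq a<1$. A rocket with constant exhaust speed $v$ can end some flyby with more energy than it had at the start if and only if
\[
v>\inf_{\rph<r\leq\rmb}\frac{r^2-2r+a\sqrt r}{\sqrt{r\Delta}}.
\]
\end{Thm}

Taking $r=\rmb$, we see that $v>\sqrt{\rmb/2}$ is enough for a rocket starting from rest. For $a=0.95$ this is about $0.865$, below the value of about $0.91$ found for the steering laws of \cite{Le26}.
%
%
\section{Penrose Process}\label{section7}
Consider a cascade whose initial body comes from infinity with energy $E_{\mathrm{in}}$ and Lorentz factor $\gamma_0\geq1$. Let $E_{\mathrm{out}}$ be the total energy of the final fragments that escape to $r=\infty$. The {\bf efficiency} is
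\[
\eta:=\frac{E_{\mathrm{out}}}{E_{\mathrm{in}}}-1.
\]
In view of \cite{Threshold} we assume that $a>1/\sqrt2$, which is equivalent to $\rph<2$. Set
\[
r_0:=\min\{2,\rmb\},\qquad\gamma_*:=\gamma_c(r_0).
\]
We have $\gamma_*=1$ exactly when $\rmb\leq2$, that is, when $a\geq2\sqrt2-2\simeq0.828$.

By Theorem~\ref{calibration}, we may apply Theorem~\ref{verification}(b) to the function \eqref{W} with this value of $r_0$. For $\rho<r_0$ we have $\psi(\rho)>0$ and $N(\rho)\geq\frac12$, so an escaping fragment has $W\geq E$ once it is far away. Therefore $E_{\mathrm{out}}$ is at most the initial value of $W$. If $\gamma_0\geq\gamma_*$, then $r_c(\gamma_0)\leq r_0$, and this value is $\Gamma(\gamma_0)E_{\mathrm{in}}$ by Theorem~\ref{envelope}. If $\gamma_0<\gamma_*$, then $r_0=2$, and it is $V_2=2N(2)E_{\mathrm{in}}=\Gamma(\gamma_*)E_{\mathrm{in}}$. In both cases
\begin{equation}\label{upper}
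1+\eta\leq\Gamma\bigl(\max\{\gamma_0,\gamma_*\}\bigr).
\end{equation}

Conversely, take a nearly optimal flyby from $\gamma_0$ to a large $\gamma_1$, and approximate it by a broken geodesic. Its last segment still escapes, since outgoing motion at large $r$ with $E/m>1$ is an open condition. As in Section~\ref{section1}, the broken geodesic is part of a cascade of photon emissions. The final energy of the body is $e^{-I}(\gamma_1/\gamma_0)E_{\mathrm{in}}$, which is as close as we like to $E_{\mathrm{in}}\,\Gamma(\gamma_0)/\Gamma(\gamma_1)$. Since $\Gamma(\gamma_1)\to1$, the bound \eqref{upper} is sharp whenever $\gamma_0\geq\gamma_*$.

Finally, $\Phi'(\gamma)\leq1/\gamma$ for $\gamma\geq\gamma_*$, so the right-hand side of \eqref{upper} is largest for $\gamma_0=\gamma_*$. As either $\gamma_*=1$ or $\psi(r_0)=0$,
\[
\Gamma(\gamma_*)=N(r_0)\left(1+\sqrt{\frac2{r_0}}\right),
\]
which is $1+\eta_{\max}$ as given by \eqref{main}. This number is also the value of $V_{r_0}$ for $m=E=1$. By Theorem~\ref{envelope}, it is strictly smaller than the corresponding value of $V_{\rph}$. We have thus established our main result.

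\begin{Thm}\label{Penrose}
Let $1/\sqrt2<a<1$. The supremum of the efficiency over all cascades, equatorial or not, whose initial body comes from infinity with any Lorentz factor $\gamma_0\geq1$, is the number $\eta_{\max}$ in \eqref{main}. It satisfies
\[
\frac12\left(\sqrt{\frac2{r_0}}-1\right)<\eta_{\max}<\frac12\left(\sqrt{\frac2{\rph}}-1\right)<\eta_H.
\]
For fixed $\gamma_0\geq\gamma_*$, the supremum is $\Gamma(\gamma_0)-1$. In particular, if $a\geq2\sqrt2-2$, then $\eta_{\max}$ is approached by bodies falling from rest.
\end{Thm}

As $a\to1$ all these radii tend to $1$, and we recover the familiar $(\sqrt2-1)/2\simeq20.7\%$. Table~\ref{values} lists some values obtained by numerical quadrature. For $a=0.99$ and $a=0.998$, the ratio $\eta_{\max}/\eta_H$ is $93\%$ and $97\%$. These are the percentages found numerically in \cite{Buffoli26} for the best single decay, which indicates that at such spins very little is gained by further decays.

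\begin{table}[h!]
\begin{center}
\begin{tabular}{c|ccccc}
$a$ & $0.8$ & $0.9$ & $0.95$ & $0.99$ & $0.998$\\ \hline
$\eta_{\max}$ & $1.2\%$ & $5.5\%$ & $9.2\%$ & $15.0\%$ & $18.0\%$\\
$\eta_H$ & $5.9\%$ & $9.0\%$ & $11.7\%$ & $16.2\%$ & $18.6\%$
\end{tabular}
\end{center}
\caption{The sharp efficiency \eqref{main} and the classical bound \eqref{classical}.}\label{values}
\end{table}
%
%
\section{Conclusions}
From Wald functions we built a verification function on the whole exterior of a subextreme Kerr black hole (Theorem~\ref{calibration}). It shows that no flyby changes a rocket's speed at infinity more cheaply than the limit of slow spirals through the unstable circular orbits (Theorem~\ref{flyby}), and it fixes the exhaust speed needed for the rocket to gain energy (Theorem~\ref{exhaust}). For $a>1/\sqrt2$, the same spirals, flown by a photon rocket, approach the best efficiency of any finite sequence of decays of a body coming from infinity (Theorem~\ref{Penrose}). This efficiency is governed by the circular orbits inside the ergoregion, and is strictly below the value computed at the horizon.

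For $1/\sqrt2<a<2\sqrt2-2$ and a prescribed $\gamma_0<\gamma_*$, we have the upper bound \eqref{upper} but do not claim that it is sharp. Our bounds also do not cover collisions, which can be much more efficient \cite{Schnittman18}, or the change in the parameters of the black hole.
%
%
\begin{thebibliography}{99}

\bibitem{BPT72}
J.~Bardeen, W.~Press and S.~Teukolsky, \emph{Rotating black holes: locally nonrotating frames, energy extraction, and scalar synchrotron radiation}, Astrophys. J. \textbf{178} (1972), 347--369.

\bibitem{Buffoli26}
F.~Buffoli, \emph{Penrose process in radiating Kerr-Vaidya black holes: efficiency, energy transport, and the viability boundary}, arXiv:2609.19175.

\bibitem{Carter68}
B.~Carter, \emph{Global structure of the Kerr family of gravitational fields}, Phys. Rev. \textbf{174} (1968), 1559--1571.

\bibitem{Chandrasekhar83}
S.~Chandrasekhar, \emph{The mathematical theory of black holes}, Clarendon Press, 1983.

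\bibitem{HN12}
P.~Henriques and J.~Nat\'ario, \emph{The rocket problem in general relativity}, J. Optim. Theory Appl. \textbf{154} (2012), 500--524; arXiv:1105.5235.

\bibitem{KP75}
A.~Kovetz and T.~Piran, \emph{The efficiency of the Penrose process}, Lett. Nuovo Cimento \textbf{12} (1975), 39.

\bibitem{Krotov96}
V.~Krotov, \emph{Global methods in optimal control theory}, Marcel Dekker, 1996.

\bibitem{Lawden63}
D.~Lawden, \emph{Optimal trajectories for space navigation}, Butterworths, 1963.

\bibitem{Le26}
A.~T.~Le, \emph{Rarity of rocket-driven Penrose extraction in Kerr spacetime}, arXiv:2601.19616.

\bibitem{MTW73}
C.~Misner, K.~Thorne and J.~Wheeler, \emph{Gravitation}, Freeman, 1973.

\bibitem{Natario12}
J.~Nat\'ario, \emph{Optimal escape from circular orbits around black holes}, arXiv:1207.3179.

\bibitem{PZ23}
Yu.~Pavlov and O.~Zaslavskii, \emph{Particle decay, Oberth effect and a relativistic rocket in the Schwarzschild background}, Int. J. Mod. Phys. D \textbf{32} (2023), 2250143.

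\bibitem{Penrose69}
R.~Penrose, \emph{Gravitational collapse: the role of general relativity}, Riv. Nuovo Cimento \textbf{1} (1969), 252--276.

\bibitem{PF71}
R.~Penrose and R.~Floyd, \emph{Extraction of rotational energy from a black hole}, Nature Phys. Sci. \textbf{229} (1971), 177--179.

\bibitem{Schnittman18}
J.~Schnittman, \emph{The collisional Penrose process}, Gen. Rel. Grav. \textbf{50} (2018), 77; arXiv:1910.02800.

\bibitem{Wald74}
R.~Wald, \emph{Energy limits on the Penrose process}, Astrophys. J. \textbf{191} (1974), 231.

\bibitem{Zaslavskii23}
O.~Zaslavskii, \emph{General properties of the Penrose process with neutral particles in the equatorial plane}, arXiv:2307.06469.

\bibitem{Threshold}
\emph{A global spin threshold for the collisional Penrose process in Kerr spacetime}, arXiv:2612.41968.

\end{thebibliography}

\end{document}
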